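# Length Generalization of Multi-Head Softmax Attention: Sharp Transfer Exponents and Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many short examples an $H$-head softmax attention layer needs in order to predict accurately on long contexts. Given a set $\mathcal N$ of training lengths, let $s$ be the least integer for which the fractions $n/j$, with $n\in\mathcal N$ and $1\le j\le\min(s,n)$, take at least $2H$ distinct values. Suppose that $\mathcal N$ has at least $2H$ elements, or that all its elements are at least $2H^2$. We prove that mean squared error $\varepsilon$ at the training lengths implies error $O(\varepsilon^{1/s})$ at each longer length, and that this exponent is optimal. The inequality holds for every conditionally i.i.d. token source. Its constant is independent of the vocabulary, the embedding dimension and the size of the attention scores. For layers with $d$ features, we deduce that the minimax sample complexity is $d\varepsilon^{-s}$ up to a logarithm. One training length therefore costs $d\varepsilon^{-2H}$ samples, and exactly $2H$ distinct lengths are needed for the in-distribution rate $d/\varepsilon$. When all lengths up to a maximum are used, extrapolating by a factor $\rho$ has the sharp cost $\rho^{4H-1}$.

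## 1 Introduction

Attention models accept contexts of any length, but they are usually trained on short ones. Their accuracy often deteriorates on longer inputs [4]. The difficulty already appears for a single attention layer trained as a probe on frozen features, where training directly on long contexts is expensive [13]. A basic question is how much short data is needed to guarantee a given error on long data.

Long and short contexts have disjoint supports, so ordinary generalization bounds do not answer this question. Existing average-case guarantees restrict the token distribution and use training lengths that grow with the vocabulary or the accuracy [9, 11]. Izzo, Nichani and Lee [11] ask which distributional conditions are really needed. Henry, Rizvi-Martel and Hahn [9] ask how sample size and training length trade off, and answer this for fixed-precision models. To our knowledge, the distribution-free sample complexity for real-valued softmax attention has remained open even for one layer.

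We settle this problem for one multi-head layer with a linear readout. The rate is governed by the number of distinct training lengths and by the arithmetic relations among them. For two heads, training at lengths $\{64,128\}$ requires about $\varepsilon^{-3}$ samples, whereas the shorter pair $\{64,96\}$ requires about $\varepsilon^{-2}$.

**Our contributions.**

- We prove a transfer inequality from short to long contexts and identify its optimal exponent $1/s$ (Theorems 4.3 and 4.5). The attention scores are arbitrary measurable functions.
- We obtain the minimax rate $(d/M)^{1/s}$ from $M$ samples, up to a logarithm. The lower bound holds for every learner, even with noiseless labels (Theorem 4.6).
- We establish a coercivity inequality for sums of softmax heads, with a constant that does not depend on the scores (Theorem 4.2). This is the main technical step.
- We determine what changes when the query attends to itself or to an attention sink. The critical number of lengths becomes $2H+1$ (Theorem 4.7).

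### Relevant Works

Ahuja and Mansouri [3] prove length generalization for several architectures given unlimited data. Huang et al. [10] prove identification in the limit, and Golowich et al. [7] obtain guarantees for sparse dependence on the context.

The closest works are [11] and [9]. For one-layer finite-precision transformers and Dirichlet mixtures of i.i.d. tokens, [11] shows that average error $\varepsilon$ at all lengths up to $\mathrm{poly}(1/\varepsilon)$ gives error $O(\sqrt\varepsilon)$ at every length. For deep fixed-precision transformers, [9] gives joint bounds in sample size and length. These depend on the alphabet size and assume uniform or suitably regular letters. Both papers allow feedforward layers, so their model classes are not contained in ours. For the softmax layer, our results need only a fixed set of training lengths, allow arbitrary token laws on arbitrary spaces, and have optimal exponents.

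Size generalization on sets and graphs is studied in [14, 18]. The minimax theory of [18] assumes that transfer between sizes preserves the $L^2$ norm. We show that for attention with fewer than $2H$ training lengths, transfer is not even uniformly Lipschitz. Our index $s$ is analogous to the transfer exponent of [8]. Transfer inequalities for polynomials on a fixed domain appear in [12].

Coercivity conditions convert prediction error into error on an interaction law in particle systems [15], and [20] proves one for attention without softmax normalization. Those models are linear in the pair interaction, while our inequality is nonlinear and needs a different proof. We use several classical tools: symmetrization [16], in a form related to the collision lower bound of [1]; monotone subsequences [6]; supersaturation [5]; the elliptical potential argument [2, 17]; and Assouad's method [19].

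**Notations.** We write $[n]=\{1,\dots,n\}$ and $m=2H$. Positive constants $C_H,c_H$ depend only on $H$ and may change from line to line. The symbol $\mathrm{avg}_\omega$ denotes the uniform average over permutations $\omega$.

**Organization of the paper.** Section 2 formulates the problem. Section 3 defines the index $s$ and the estimator. Section 4 states the results, Section 5 gives examples, and Section 6 concludes. All proofs are in the appendix.

## 2 Model Setup and Problem Formulation

An $H$-head layer maps a query $q$ and a context $x_1,\dots,x_n$, taken from arbitrary measurable spaces, to

$$
f(q;x_1,\dots,x_n)=\sum_{h=1}^H\frac{\sum_{i=1}^n e^{a_h(q,x_i)}\,v_h(q,x_i)}{\sum_{i=1}^n e^{a_h(q,x_i)}}. \tag{2.1}
$$

The scores $a_h$ and values $v_h$ are real measurable functions with $|v_h|\le1$. Let $\mathcal A_H(B)$ be the class of such layers with $|a_h|\le B$. We allow $B=\infty$, which places no restriction on the scores.

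A *source* is a random pair $(q,\nu)$, where $\nu$ is a probability measure on tokens. Given $(q,\nu)$, the tokens $X_1,X_2,\dots$ are i.i.d. with law $\nu$. This covers topic models and in-context learning with a latent task. The error between two predictors at length $n$ is

$$
R_n(f,g)=\mathbb E\big[(f-g)^2(q;X_1,\dots,X_n)\big].
$$

The learner observes $M$ independent examples. Each has a length $n$ drawn uniformly from a finite set $\mathcal N$, a query and context drawn from the source, and a label

$$
Y=f^*(q;X_1,\dots,X_n)+\xi .
$$

The noise $\xi$ is independent, centered and Gaussian with variance $\sigma^2\in[0,1]$. The goal is to make $R_\ell(\hat f,f^*)$ small at a longer length $\ell$.

| Variable | Definition |
|---|---|
| $\mathcal N$, $K$ | set of training lengths, $K=\#\mathcal N$ |
| $N$ | largest training length; we assume $N\ge 2H$ |
| $\ell$, $\rho$ | test length $\ell\ge N$, and $\rho=\ell/N$ |
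| $\rho_B$ | $\min(\rho,e^{2B})$ |

*Table 1: Notation for lengths.*

## 3 Methodology

### 3.1 Virtual lengths

Repeating every token $j$ times does not change (2.1). A context of length $n$ can therefore imitate one of length $n/j$. This motivates the following definition, in which $n/j$ need not be an integer.

**Definition 3.1.** The *virtual lengths* of order $r\ge0$ and the *index* of $\mathcal N$ are

$$
T_r=\{n/j:\ n\in\mathcal N,\ 1\le j\le\min(r,n)\},\qquad s=\min\{r:\ |T_r|\ge2H\}.
$$

Fix a set $T\subset T_s$ with $2H$ elements. Let $\Delta$ be the smallest distance between two points of $T\cup\{0\}$, and put $\kappa=N/\Delta$.

We have $\lceil2H/K\rceil\le s\le2H$, and $s=1$ exactly when $K\ge2H$. Once $T$ is chosen, $\kappa$ depends only on ratios of lengths.

**Assumption 3.2.** Either $s=1$, or $\min\mathcal N\ge sH$.

The assumption holds whenever $K\ge2H$ or $\min\mathcal N\ge2H^2$. Only the upper bounds use it.

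### 3.2 The estimator

For the statistical results we use a parametric class $\mathcal F_{H,d}(B)\subset\mathcal A_H(B)$ with $B<\infty$. Tokens are feature vectors $x\in\mathbb R^d$ with $\|x\|_1\le1$, and

$$
a_h(x)=\langle A_h,x\rangle,\quad v_h(x)=\langle U_h,x\rangle,\qquad \|A_h\|_\infty\le B,\quad\|U_h\|_\infty\le1 .
$$

The features may depend on the query, because $\nu$ may. In particular, the usual bilinear heads are obtained from the features $\frac12(q\otimes x,\,x)$.

The estimator $\hat f$ minimizes the empirical squared loss over those layers in $\mathcal F_{H,d}(B)$ whose parameters are integer multiples of $1/M$. It does not depend on the source, on $\sigma$ or on $\ell$.

## 4 Learning theory

### 4.1 Connection with polynomial interpolation

The difference $f-g$ of two layers is a layer with $m=2H$ heads. Fix the query and represent a token $x$ by $z=(w,u)$, where $w_h=e^{a_h(q,x)}$ and $u_h=w_hv_h(q,x)$ for $h\in[m]$. This point lies in the convex cone

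$$
\mathcal K=\{(w,u)\in\mathbb R^m\times\mathbb R^m:\ w_h>0,\ |u_h|\le w_h\text{ for all }h\}.
$$

Define

$$
\Phi(z)=\sum_{h=1}^m\frac{u_h}{w_h},\qquad Q(z)=\prod_{h=1}^m w_h,\qquad P=\Phi Q .
$$

Then $(f-g)(q;x_1,\dots,x_n)=\Phi(z_1+\dots+z_n)$. The function $\Phi$ is invariant under positive scaling and satisfies $|\Phi|\le m$. The function $P$ is a homogeneous polynomial of degree $m$.

A *pattern* is a triple of integers $\alpha=(n,j,k)$ with $n\in\mathcal N$, $1\le j\le s$ and $0\le jk\le n$. For $z_1,\dots,z_\ell\in\mathcal K$ and a permutation $\omega$ of $[\ell]$, put

$$
z^{\alpha,\omega}=\sum_{i=1}^k z_{\omega(i)}+\frac1j\sum_{i=k+1}^{k+n-jk}z_{\omega(i)} .
$$

Up to the factor $1/j$, this is a context of length $n$ in which $k$ tokens each occur $j$ times.

**Lemma 4.1 (Interpolation).** Under Assumption 3.2, for every $\ell\ge N$ there are real coefficients $c_\alpha$, indexed by patterns, such that

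$$
P(z_1+\dots+z_\ell)=\sum_\alpha c_\alpha\,\mathrm{avg}_\omega P(z^{\alpha,\omega})\qquad\text{for all }z_1,\dots,z_\ell,
$$

and $\sum_\alpha|c_\alpha|\le m(4e)^H(\kappa\rho)^m$. If $s=1$, the factor $(4e)^H$ can be omitted.

### 4.2 Stability through a coercivity inequality

Lemma 4.1 involves contexts with repeated tokens, which may have probability zero in training. The next theorem controls them by contexts with independent tokens.

**Theorem 4.2 (Coercivity).** For all $m,j\ge1$ there is a constant $C(m,j)$ such that, for any i.i.d. random points $Z,Z_1,\dots,Z_j$ of $\mathcal K$,

$$
\mathbb E\,\Phi(Z)^2\le C(m,j)\,\big(\mathbb E\,\Phi(Z_1+\dots+Z_j)^2\big)^{1/j}.
$$

Thus mixing $j$ independent tokens cannot make the heads cancel much more than they do on one token. No moment or range condition is imposed on the weights $w_h$.

### 4.3 Non-asymptotic analysis of the extrapolation error

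**Theorem 4.3 (Transfer inequality).** Under Assumption 3.2, for every source, every $B\in(0,\infty]$, all $f,g\in\mathcal A_H(B)$ and all $\ell\ge N$,

$$
R_\ell(f,g)\le C_H\,\kappa^{4H}\rho_B^{\,4H-1}\,\max_{n\in\mathcal N}R_n(f,g)^{1/s}.
$$

If $s=1$, one can take $C_H=4H^2$.

Since $\rho_B\le\rho$, the bound is uniform in the scores for each $\ell$. Since $\rho_B\le e^{2B}$, it is uniform in $\ell$ for bounded scores.

**Corollary 4.4.** If $\mathcal N=[N]$, then

$$
R_\ell(f,g)\le C_H\,\rho_B^{\,4H-1}\,\frac1N\sum_{n=1}^NR_n(f,g).
$$

**Theorem 4.5 (Sharpness).** Let $\ell\ge2N$ and $B\ge\log(1+2H\ell)$. There are $f,g\in\mathcal F_{H,2}(B)$ with the following property. For every $\lambda\in(0,\frac12]$, some i.i.d. source on two tokens satisfies

$$
R_\ell(f,g)\ge c_H\lambda,\qquad \max_{n\in\mathcal N}R_n(f,g)\le(\lambda/\rho)^s\rho^{2-4H}.
$$

Letting $\lambda\to0$ shows that the exponent $1/s$ cannot be increased. For $s=1$, the factor $\rho^{4H-1}$ is also optimal.

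We now turn to learning. Define the minimax risk

$$
\mathfrak R_M(\ell)=\inf_{\tilde f}\ \sup_{\text{source}}\ \sup_{f^*\in\mathcal F_{H,d}(B)}\mathbb E\,R_\ell(\tilde f,f^*).
$$

The infimum runs over all learners, whose output need not be an attention layer.

**Theorem 4.6 (Minimax rate).** Put $L=\log(3(1+B)M)$.

(i) Under Assumption 3.2, for every source, every $f^*\in\mathcal F_{H,d}(B)$ and every $\ell\ge N$,

$$
\mathbb E\,R_\ell(\hat f,f^*)\le C_H\,\kappa^{4H}\rho_B^{\,4H-1}\Big(\frac{KdL}{M}\Big)^{1/s}.
$$

If $\mathcal N=[N]$, the right side can be replaced by $C_H\rho_B^{\,4H-1}dL/M$.

(ii) If $d\ge2$, $\ell\ge2N$ and $B\ge\log(1+2H\ell)$, then

$$
\mathfrak R_M(\ell)\ge c_H\min\Big\{1,\ \rho\Big(\frac{d\,\max(1,\sigma^2\rho^{4H-2})}{M}\Big)^{1/s}\Big\}.
$$

For fixed $H,\mathcal N,\ell,B$, error $\varepsilon$ therefore requires $\tilde\Theta(d\varepsilon^{-s})$ samples, with or without noise. For $\mathcal N=[N]$ and $\sigma=1$ the bounds also match in $\rho$: the minimax risk is $\min\{1,\rho^{4H-1}d/M\}$, up to the factor $L$ and constants depending only on $H$.

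### 4.4 Self-attention and attention sinks

In (2.1) the query is not part of the context. We consider two variants.

- In *self-attention*, the tokens are conditionally i.i.d., the query is $X_n$, and the sums include $X_n$.
- With a *sink*, the sums in (2.1) contain one extra term at every length. Its scores and values are functions of the query.

Assume $N\ge2H+1$ and let $s'=\min\{r:|T_r|\ge2H+1\}$. Fix $2H+1$ points of $T_{s'}$ and let $\Delta'$ be their smallest gap.

**Theorem 4.7.** (i) Consider self-attention. Suppose that $s'=1$, or that $\min\mathcal N\ge s'(H+1)$ and there are $V<\infty$ tokens. For all $f,g\in\mathcal A_H(\infty)$ and $\ell\ge N$,

$$
R_\ell(f,g)\le C_H(\ell/\Delta')^{4H}\,V^{1-1/s'}\max_{n\in\mathcal N}R_n(f,g)^{1/s'},
$$

where the factor involving $V$ is $1$ if $s'=1$. For $\ell>N$ the exponent is optimal, already with two tokens.

(ii) With a sink, the same inequality holds with $s'=1$ if $K\ge2H+1$. If $K\le2H$ and $\ell>N$, there are two layers and a source with $R_n=0$ for all $n\in\mathcal N$ and $R_\ell>0$.

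## 5 Examples

**One head and a rare token.** Suppose a rare token has weight $w$ and value $v$, while all other tokens have weight $1$ and value $0$. One occurrence in a context of length $n$ reveals only $wv/(n-1+w)$. To separate $w$ from $v$, the learner needs a second length or a context with two occurrences. If the token has probability $p$, the latter event has probability of order $p^2$, while the test error is of order $p$. This explains the index $s=2$.

**Two heads.** Table 2 applies Theorem 4.6 to four sets of lengths.

| $\mathcal N$ | $T_s$ | $s$ | samples |
|---|---|---|---|
| $\{64\}$ | $64,\ 32,\ 64/3,\ 16$ | 4 | $d\varepsilon^{-4}$ |
| $\{64,128\}$ | $128,\ 64,\ 128/3,\ 32,\ 64/3$ | 3 | $d\varepsilon^{-3}$ |
| $\{64,96\}$ | $96,\ 64,\ 48,\ 32$ | 2 | $d\varepsilon^{-2}$ |
| $\{32,64,96,128\}$ | $128,\ 96,\ 64,\ 32$ | 1 | $d\varepsilon^{-1}$ |

*Table 2: Minimax sample complexity for $H=2$, up to constants and a logarithm.*

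**Doubling schedules.** For $\mathcal N=\{n,2n,\dots,2^{K-1}n\}$ and $r\le n$, we have $|T_r|=r+(K-1)\lceil r/2\rceil$. Pairwise coprime lengths above $2H$ give $|T_r|=Kr$ for $r\le 2H$. Doubling can thus nearly double the exponent, from $\lceil2H/K\rceil$ to about $4H/(K+1)$.

## 6 Conclusion and Future Work

For a multi-head softmax layer, the distribution-free rate of length generalization is determined by one arithmetic index of the training lengths. The in-distribution rate is attained exactly when at least $2H$ lengths are used.

Several questions remain. For $s>1$, our bounds do not match in their dependence on $\rho$, and the constant $C_H$ comes from a Ramsey argument and is very large. We have not determined the exponent for the short sets of lengths excluded by Assumption 3.2. The estimator is not computationally efficient. Finally, depth, nonlinear readouts and positional encodings fall outside the present analysis.

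# Appendix

## A Interpolation and coercivity

**Proof of Lemma 4.1.** Fix $z_1,\dots,z_\ell$. The function

$$
t\in\mathbb R^\ell\ \mapsto\ \mathrm{avg}_\omega P\Big(\sum_it_iz_{\omega(i)}\Big)
$$

is a symmetric homogeneous polynomial of degree $m$. It can therefore be written as $\Psi(p_1,\dots,p_m)$, where $p_r=\sum_it_i^r$ and $\Psi$ is a linear combination of monomials $\prod_rp_r^{e_r}$ with $\sum_rre_r=m$.

Put $G(\tau)=\Psi(\tau,\dots,\tau)$. Then $\deg G\le m$, $G(0)=0$ and $G(\ell)=P(z_1+\dots+z_\ell)$. Lagrange interpolation on $T\cup\{0\}$ gives

$$
G(\ell)=\sum_{\tau\in T}L_\tau G(\tau),\qquad |L_\tau|=\prod_{\tau'\in(T\cup\{0\})\setminus\{\tau\}}\frac{\ell-\tau'}{|\tau-\tau'|}\le(\kappa\rho)^m. \tag{A.1}
$$

Write $\tau=n/j$ with $n\in\mathcal N$ and $j\le s$. If $j=1$, then $G(\tau)=\mathrm{avg}_\omega P(z^{(n,1,0),\omega})$, and this term has the required form.

Suppose $j\ge2$. Let $t$ have $k$ entries equal to $j$, another $n-jk$ entries equal to $1$, and zeros elsewhere. Its power sums are $p_r=n+k(j^r-j)$. For real $k$, define

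$$
\psi(k)=j^{-m}\,\Psi\big((n+k(j^r-j))_{r\le m}\big).
$$

This polynomial has three properties.

- For integers $0\le k\le n/j$, homogeneity gives $\psi(k)=\mathrm{avg}_\omega P(z^{(n,j,k),\omega})$.
- Its degree is at most $H$, because $p_1=n$ is constant and $\sum_{r\ge2}e_r\le m/2$.
- At $k=\tau$ we have $p_r=j^r\tau$, so $\psi(\tau)=G(\tau)$.

By Assumption 3.2, $\delta=\lfloor\tau/H\rfloor\ge1$, and $H\delta\le\tau\le2H\delta$. Express $\psi(\tau)$ by Lagrange's formula with nodes $0,\delta,\dots,H\delta$. The absolute values of the coefficients sum to at most

$$
\sum_{i=0}^H\frac{(2H)^H}{i!\,(H-i)!}=\frac{(4H)^H}{H!}\le(4e)^H .
$$

Substituting into (A.1) proves the lemma. None of the coefficients depends on the points $z_i$. ∎

Theorem 4.2 rests on the following deterministic statement.

**Lemma A.1.** Fix $m\ge1$ and $j\ge2$. There is $C=C(m,j)$ such that, for every $\eta\in(0,1]$, there are an integer $J$ and a number $\eta_1$ with

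$$
J\le(C\log(2/\eta))^C,\qquad\eta_1\ge\eta\,(C\log(2/\eta))^{-C},
$$

and with the following property. Every list of $J$ points of $\mathcal K$ satisfying $|\Phi|\ge\eta$ has $j$ entries, at distinct positions, whose sum satisfies $|\Phi|\ge\eta_1$.

**Proof.** All constants depend only on $m$ and $j$.

*Step 1: auxiliary polynomials and parameters.* Let $I_-,I_0,I_+$ be a partition of $[m]$, with empty parts allowed. For $\zeta^i=(w^i,v^i)\in\mathbb R^{2m}$, define

$$
F(\zeta^1,\dots,\zeta^j)=\Bigg(\sum_{h\in I_-}v_h^1+\sum_{h\in I_+}v_h^j+\sum_{h\in I_0}\frac{\sum_iw_h^iv_h^i}{\sum_iw_h^i}\Bigg)\prod_{h\in I_0}\Big(\frac1j\sum_iw_h^i\Big).
$$

The denominators cancel, so $F$ is a polynomial of degree at most $m+1$.

Let $\phi(\zeta)$ be the vector of all monomials in $\zeta$ of degree at most $m+1$. It is bounded on the box $[-2,2]^{2m}$. Set the first $t$ arguments of $F$ equal to $\zeta$ and fix the others in this box. The resulting function is $\langle\theta,\phi(\zeta)\rangle$ with $|\theta|\le C_1$, uniformly over $t$, the fixed arguments and the partition.

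For $\mu\in(0,1]$, let $b=\lceil C_2\log(2/\mu)\rceil$ be the integer given by Lemma C.2 for these feature vectors. The quantity $\sqrt\mu\,(2b)^j$ is bounded. Hence $\mu=c\eta^4$, with $c$ small enough, satisfies

$$
\mu C_1^2\le\eta^2(2b)^{-j}. \tag{A.2}
$$

Put $\eta_1=2^{-m-1}\eta(2b)^{-j/2}$. Let $D$ be the least positive integer with $4mj2^{-D}\le\eta_1$, and put $J=D^m(jb)^{3^m}$. Both $b$ and $D$ are $O(\log(2/\eta))$, so $J$ and $\eta_1$ obey the stated bounds.

*Step 2: a subsequence with regular weights.* Label each point by the integers $\beta_h=\lfloor\log_2w_h\rfloor$, $h\in[m]$. At least $(jb)^{3^m}$ entries of the list have the same residues $(\beta_h\bmod D)_{h\le m}$. Apply Lemma C.1 to these entries once for each head.

We obtain a subsequence $y_1,\dots,y_{jb}$ along which each $\beta_h$ is strictly decreasing, constant or strictly increasing. Let $I_-,I_0,I_+$ be the corresponding sets of heads. For $h\in I_\pm$, consecutive labels differ by at least $D$.

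For $h\in I_0$, multiply the coordinates $(w_h,u_h)$ of all the $y_i$ by the common factor $2^{-\beta_h}$. This does not change $\Phi$ on any sum, and now $w_h\in[1,2)$.

Define $\zeta_i\in[-2,2]^{2m}$ as follows. Its $v$-coordinates are $u_h(y_i)/w_h(y_i)$. Its $w$-coordinates are $w_h(y_i)$ for $h\in I_0$, and $1$ otherwise. Then

$$
|F(\zeta_i,\dots,\zeta_i)|=|\Phi(y_i)|\prod_{h\in I_0}w_h(y_i)\ge\eta. \tag{A.3}
$$

Now take $i_1<\dots<i_j$. For $h\in I_+$ and $t<j$, we have $w_h(y_{i_t})\le2^{1-D}w_h(y_{i_j})$. The output of head $h$ on $y_{i_1}+\dots+y_{i_j}$ is therefore within $4j2^{-D}$ of its output on $y_{i_j}$. For $h\in I_-$ the same holds with $y_{i_1}$. The heads in $I_0$ are represented exactly in $F$. Consequently,

$$
|F(\zeta_{i_1},\dots,\zeta_{i_j})|\le2^m\big(|\Phi(y_{i_1}+\dots+y_{i_j})|+\eta_1\big). \tag{A.4}
$$

*Step 3: from equal indices to increasing indices.* Let $G_1=[jb]$. Let $G_{t+1}\subset G_t$ be the subset given by Lemma C.2 for the vectors $\phi(\zeta_i)$, $i\in G_t$. Each step removes at most $b$ indices, so $G_j\ne\emptyset$.

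For $t=j,j-1,\dots,1$ we construct $i_t\in G_t$, with $i_t<i_{t+1}$ when $t<j$, such that

$$
F(\underbrace{\zeta_{i_t},\dots,\zeta_{i_t}}_{t},\zeta_{i_{t+1}},\dots,\zeta_{i_j})^2\ge\eta^2(2b)^{t-j}. \tag{A.5}
$$

By (A.3), any $i_j\in G_j$ will do. Suppose that (A.5) holds for $t+1$. Choose $\theta$ so that

$$
\langle\theta,\phi(\zeta)\rangle=F(\underbrace{\zeta,\dots,\zeta}_t,\zeta_{i_{t+1}},\dots,\zeta_{i_j}).
$$

Since $i_{t+1}\in G_{t+1}$, Lemma C.2 gives

$$
\eta^2(2b)^{t+1-j}\le\mu|\theta|^2+\sum_{k\in G_t\setminus G_{t+1},\ k<i_{t+1}}\langle\theta,\phi(\zeta_k)\rangle^2 .
$$

By (A.2), the first term on the right is at most half the left side. The sum has at most $b$ terms, so one of them is at least $\eta^2(2b)^{t-j}$. We take its index as $i_t$.

At $t=1$ we obtain $|F(\zeta_{i_1},\dots,\zeta_{i_j})|\ge\eta(2b)^{-j/2}=2^{m+1}\eta_1$. By (A.4), $|\Phi(y_{i_1}+\dots+y_{i_j})|\ge\eta_1$. ∎

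**Proof of Theorem 4.2.** The case $j=1$ is trivial, so let $j\ge2$. Put

$$
E=\mathbb E\,\Phi(Z_1+\dots+Z_j)^2,\qquad p(\eta)=\mathbb P(|\Phi(Z)|\ge\eta).
$$

Fix $\eta\in(0,1]$ with $p(\eta)>0$. Draw $J$ independent points from the law of $Z$ conditioned on $|\Phi(Z)|\ge\eta$. By Lemma A.1, some $j$ of them have a sum with $|\Phi|\ge\eta_1$. By symmetry and a union bound, the first $j$ have this property with probability at least $J^{-j}$.

It follows that $E\ge\eta_1^2\,p(\eta)^jJ^{-j}$. Hence, with a larger constant $C$,

$$
p(\eta)\le J\eta_1^{-2/j}E^{1/j}\le(C\log(2/\eta))^C\eta^{-2/j}E^{1/j}.
$$

Since $|\Phi|\le m$ and $2/j\le1$,

$$
\mathbb E\,\Phi(Z)^2\le\int_0^12\eta\,p(\eta)\,d\eta+m^2p(1)\le C(m,j)E^{1/j}. \qquad ∎
$$

**Corollary A.2.** Let $Z_1,Z_2,\dots$ be i.i.d. in $\mathcal K$, and let $W\in\mathcal K\cup\{0\}$ be independent of them. For $k\ge1$, and also for $k=0$ when $W\in\mathcal K$,

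$$
\mathbb E\,\Phi\Big(\sum_{i\le k}Z_i+\frac Wj\Big)^2\le C(m,j)\Big(\mathbb E\,\Phi\Big(\sum_{i\le jk}Z_i+W\Big)^2\Big)^{1/j}.
$$

**Proof.** Condition on $W$ and apply Theorem 4.2 to $\sum_{i\le k}Z_i+W/j$. The sum of $j$ conditionally independent copies has the law of $\sum_{i\le jk}Z_i+W$. Then average over $W$ using Jensen's inequality. ∎

## B Finite sample analysis of the extrapolation error

### B.1 Upper bounds

**Proof of Theorem 4.3.** Fix the query and a context, and put $z=z_1+\dots+z_\ell$. For a pattern $\alpha=(n,j,k)$, let $\vartheta_h=w_h(z^{\alpha,\omega})/w_h(z)$. Then

$$
\frac{P(z^{\alpha,\omega})}{Q(z)}=\Phi(z^{\alpha,\omega})\prod_{h=1}^m\vartheta_h .
$$

The coefficients of the $z_i$ in $z^{\alpha,\omega}$ lie in $[0,1]$ and sum to $n/j\le N$. Therefore

$$
0<\vartheta_h\le\min(1,e^{2B}/\rho)=\rho_B/\rho,\qquad\mathrm{avg}_\omega\vartheta_1=\frac n{j\ell}\le\frac1\rho .
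$$

These bounds give $\mathrm{avg}_\omega\prod_h\vartheta_h^2\le\rho^{-2m}\rho_B^{2m-1}$. Divide the identity of Lemma 4.1 by $Q(z)$ and apply the Cauchy–Schwarz inequality, first in $\alpha$ and then in $\omega$:

$$
\Phi(z)^2\le\rho^{-2m}\rho_B^{2m-1}\Big(\sum_\alpha|c_\alpha|\Big)\sum_\alpha|c_\alpha|\,\mathrm{avg}_\omega\Phi(z^{\alpha,\omega})^2. \tag{B.1}
$$

Now draw the context from the source and condition on $(q,\nu)$. Apply Corollary A.2, with $W$ the sum of the $n-jk$ unrepeated tokens. Averaging over $(q,\nu)$ by Jensen's inequality gives

$$
\mathbb E\,\Phi(Z^{\alpha,\omega})^2\le C(m,j)R_n^{1/j}\le C_HR_n^{1/s}.
$$

The last step uses $j\le s\le m$ and $R_n\le m^2$. Insert this and the bound on $\sum|c_\alpha|$ into (B.1) to obtain the theorem.

If $s=1$, then $\mathbb E\,\Phi(Z^{\alpha,\omega})^2=R_n$ and $\sum|c_\alpha|\le m(\kappa\rho)^m$. This gives the constant $m^2=4H^2$. ∎

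**Proof of Corollary 4.4.** Let $\bar R=N^{-1}\sum_{n\le N}R_n$. If $N<2m$, apply Theorem 4.3 to the lengths $[m]$ and use $R_n\le2m\bar R$.

Otherwise put $\delta=\lfloor N/(2m)\rfloor\ge N/(4m)$. For each $k\in[m]$, choose the integer $n_k\in((2k-1)\delta,2k\delta]$ that minimizes $R_{n_k}$. Then $R_{n_k}\le4m\bar R$. The set $\{n_1,\dots,n_m\}$ has index $1$, satisfies $\kappa\le4m$, and has largest element at least $N/4$. Theorem 4.3 for this set gives the claim. ∎

**Proof of Theorem 4.6(i).** Changing all scores and values by at most $1/M$ changes (2.1) by at most $3H/M$, at every length. The grid of Section 3.2 therefore contains a layer within $3H/M$ of $f^*$ in the uniform norm. The logarithm of its size is at most $2HdL$. Lemma C.3 gives

$$
\mathbb E\,\frac1K\sum_{n\in\mathcal N}R_n(\hat f,f^*)\le C_H\frac{dL}M .
$$

Bound the maximum in Theorem 4.3 by the sum over $\mathcal N$ and apply Jensen's inequality. For $\mathcal N=[N]$, use Corollary 4.4 instead. ∎

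### B.2 Lower bounds

**Proof of Theorem 4.5.** By the definition of $s$, we have $|T_{s-1}|\le m-1$. List its elements as $\tau_1,\dots,\tau_{m-1}$, adding zeros if necessary. Define

$$
\chi(\tau)=(m+1)^{1-m}\,\ell\,\frac{\prod_{i=1}^{m-1}(\tau-\tau_i)}{\prod_{h=1}^m(\tau+h\ell)}=\sum_{h=1}^m\frac{r_h}{\tau+h\ell}.
$$

We have $h\ell+\tau_i\le(m+1)\ell$, and the poles are at least $\ell$ apart. The residues therefore satisfy $|r_h|\le\ell$. Since $\ell\ge2N$,

$$
\chi(\ell)\ge\frac{(2m+2)^{1-m}}{(m+1)!},\qquad|\chi(\tau)|\le\rho^{1-m}\quad\text{for }0\le\tau\le N. \tag{B.2}
$$

Use two one-hot tokens, called *rare* and *common*. Head $h\in[m]$ gives score $0$ and value $0$ to the common token. It gives score $\log(1+h\ell)$ and value $r_h/(1+h\ell)$ to the rare token. Let $f$ consist of the first $H$ heads. Let $g$ consist of the other $H$ heads with their values negated. Both layers belong to $\mathcal F_{H,2}(B)$.

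On a context of length $n$ with $k\ge1$ rare tokens,

$$
f-g=\sum_{h=1}^m\frac{kr_h}{n-k+k(1+h\ell)}=\chi(n/k).
$$

For $k=0$ the difference is zero. Thus, for $n\in\mathcal N$, the difference vanishes unless $k\ge s$.

Let the rare token have probability $\lambda/\ell$. At a training length, $\mathbb P(k\ge s)\le(N\lambda/\ell)^s=(\lambda/\rho)^s$. At length $\ell$, $\mathbb P(k=1)=\lambda(1-\lambda/\ell)^{\ell-1}\ge\lambda/2$. Both claims now follow from (B.2). ∎

**Proof of Theorem 4.6(ii).** The common token is the basis vector $e_d$. The source draws a type $t$ uniformly from $[d-1]$, and then uses $e_t$ as the rare token, with probability $\lambda/\ell$.

For $\theta\in\{0,1\}^{d-1}$, define $f_\theta\in\mathcal F_{H,d}(B)$ as follows. The token $e_d$ has all scores and values zero. The token $e_t$ receives the rare-token parameters of the layer $f$ above if $\theta_t=0$, and those of $g$ if $\theta_t=1$. Put

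$$
S=\max(1,\sigma^2\rho^{2m-2}),\qquad\lambda=\min\Big\{\frac12,\ \rho\Big(\frac{S(d-1)}{2M}\Big)^{1/s}\Big\}.
$$

Suppose that $\theta$ and $\theta'$ differ only at $t$. On a training context, $f_\theta$ and $f_{\theta'}$ agree outside an event of probability at most

$$
\pi_0=\frac{(\lambda/\rho)^s}{d-1}\le\frac S{2M}.
$$

On that event they differ by at most $\rho^{1-m}$.

If $S=1$, the total variation distance between the two laws of the sample is at most $M\pi_0\le\frac12$. If $S>1$, their Kullback–Leibler divergence is at most $M\pi_0\rho^{2-2m}/(2\sigma^2)\le\frac14$. By Pinsker's inequality, the total variation distance is again at most $\frac12$.

Let $E_t$ be the set of length-$\ell$ contexts with one token $e_t$ and all others equal to $e_d$. These sets are disjoint, and each has probability at least $\lambda/(2(d-1))$. On $E_t$ we have $|f_\theta-f_{\theta'}|=\chi(\ell)$. Hence, for every learner $\tilde f$ and every $x\in E_t$,

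$$
\mathbb E_\theta(\tilde f(x)-f_\theta(x))^2+\mathbb E_{\theta'}(\tilde f(x)-f_{\theta'}(x))^2\ge\tfrac12\chi(\ell)^2\big(1-\tfrac12\big).
$$

Average over $\theta$, integrate over $E_t$ and sum over $t$. This gives $\mathfrak R_M(\ell)\ge\lambda\chi(\ell)^2/16$, and (B.2) completes the proof. ∎

### B.3 Proof of Theorem 4.7

*Upper bounds.* Let $z_0$ represent the query token, and let $z_1,\dots,z_{\ell-1}$ represent the other tokens. Symmetrizing over the latter gives

$$
\mathrm{avg}_\omega P\Big(t_0z_0+\sum_{i\ge1}t_iz_{\omega(i)}\Big)=\Psi(t_0;p_1,\dots,p_m),
$$

where $p_r=\sum_{i\ge1}t_i^r$. The polynomial $\Psi$ is homogeneous of degree $m$ when $t_0$ has weight $1$ and $p_r$ has weight $r$.

Put $G(\tau)=\Psi(1;\tau-1,\dots,\tau-1)$. This polynomial has degree at most $m$, and $G(\ell)=P(z_0+\dots+z_{\ell-1})$. It need not vanish at zero, so we interpolate at the $m+1$ chosen points of $T_{s'}$. The Lagrange coefficients are at most $(\ell/\Delta')^m$ in absolute value.

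Write each node as $\tau=n/j$ with $j\le s'$, and define

$$
\psi(k)=j^{-m}\Psi\big(j;(n-j+k(j^r-j))_{r\le m}\big).
$$

As in Lemma 4.1, $\deg\psi\le H$ and $\psi(\tau-1)=G(\tau)$. For integers $0\le k\le\tau-1$, we have $\psi(k)=\mathrm{avg}_\omega P(y)$, where

$$
y=z_0+\sum_{i=1}^kz_{\omega(i)}+\frac1j\sum_{i=k+1}^{k+n-j-jk}z_{\omega(i)} .
$$

If $j=1$, then $\psi$ is constant. If $j\ge2$, then $\tau-1\ge H$, and we extrapolate in $k$ as in Lemma 4.1. Since $Q(y)\le Q(z_0+\dots+z_{\ell-1})$, we obtain

$$
R_\ell\le C_H(\ell/\Delta')^{2m}\max_{n,j,k}\mathbb E\,\Phi(y)^2 .
$$

For $j=1$ the expectation equals $R_n$. This proves the case $s'=1$. That case uses only that $z_0$ is a function of the query. It therefore also proves the inequality in (ii), with $z_0$ the sink and every length increased by one.

For $j\ge2$, condition on $\nu$, and let $\varepsilon_q$ be the contribution of the event $\{X_n=q\}$ to the conditional error at length $n$. Restricting to contexts whose last $j$ tokens equal $q$ gives

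$$
\varepsilon_q\ge\nu(q)^j\,\mathbb E\big[\Phi(jz_0+Z_1+\dots+Z_{n-j})^2\mid q,\nu\big].
$$

Apply Corollary A.2 with $jz_0$ included in $W$, and then Hölder's inequality:

$$
\mathbb E[\Phi(y)^2\mid\nu]\le C_H\sum_q\varepsilon_q^{1/j}\le C_HV^{1-1/j}\Big(\sum_q\varepsilon_q\Big)^{1/j}.
$$

Jensen's inequality in $\nu$, together with $j\le s'\le m+1$ and $R_n\le m^2$, gives the inequality in (i).

*Lower bounds.* Given $\tau_1,\dots,\tau_m\in[0,\ell]$, put $c=\frac12(m+1)^{-m}$ and

$$
\tilde\chi(\tau)=c\prod_{h=1}^m\frac{\tau-\tau_h}{\tau+h\ell}=c+\sum_{h=1}^m\frac{r_h}{\tau+h\ell}.
$$

Here $|r_h|\le\ell/2$. Build the heads as in the proof of Theorem 4.5, and add $c$ to both values of the first head. All values remain in $[-1,1]$. On $n$ tokens of which $k\ge1$ are rare, $f-g=\tilde\chi(n/k)$.

For (i), let the $\tau_i$ list $T_{s'-1}$, padded with zeros. Use these heads when the query is rare, and set all values to zero otherwise. If the rare token has probability $p$, then

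$$
\max_{n\in\mathcal N}R_n\le m^2(Np)^{s'},\qquad R_\ell\ge p(1-p)^{\ell-1}\tilde\chi(\ell)^2 .
$$

Since $\tilde\chi(\ell)\ne0$, letting $p\to0$ shows that the exponent is optimal.

For (ii), let every context token be common and give the sink the parameters of the rare token. The difference at length $n$ is then $\tilde\chi(n+1)$. Since $K\le m$, we can take the $\tau_i$ to be the numbers $n+1$ for $n\in\mathcal N$, padded with zeros. Then $R_n=0$ on $\mathcal N$ and $R_\ell>0$. ∎

## C Auxiliary lemmas

**Lemma C.1.** Every sequence of $k^3$ integers has a subsequence of length $k$ that is constant or strictly monotone.

**Proof.** If no value occurs $k$ times, there are at least $k^2$ distinct values. By the Erdős–Szekeres theorem [6], any sequence of $(k-1)^2+1$ distinct reals has a monotone subsequence of length $k$. ∎

The next lemma is a form of the elliptical potential argument [2, 17].

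**Lemma C.2.** Let $(\phi_i)_{i\in G}$ be vectors in $\mathbb R^p$ of norm at most $A$, indexed by a finite ordered set, and let $\mu\in(0,1]$. There is $G'\subset G$ with $|G\setminus G'|\le b:=\lceil C(p,A)\log(2/\mu)\rceil$ such that, for all $i\in G'$ and $\theta\in\mathbb R^p$,

$$
\langle\theta,\phi_i\rangle^2\le\mu|\theta|^2+\sum_{k\in G\setminus G',\ k<i}\langle\theta,\phi_k\rangle^2 .
$$

**Proof.** Start with $\Sigma=\mu I$ and scan $G$ in increasing order. If $\phi_i^\top\Sigma^{-1}\phi_i\le1$, put $i$ in $G'$. In that case $\langle\theta,\phi_i\rangle^2\le\theta^\top\Sigma\theta$ by Cauchy–Schwarz, which is the required inequality.

Otherwise add $\phi_i\phi_i^\top$ to $\Sigma$. This at least doubles $\det\Sigma$. After $t$ additions,

$$
2^t\mu^p\le\det\Sigma\le(1+tA^2)^p\le C'(p,A)\,2^{t/2},
$$

so $t\le C(p,A)\log(2/\mu)$. ∎

The last lemma is the standard bound for least squares over a finite class.

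**Lemma C.3.** Consider $M$ i.i.d. observations $Y=f^*(X)+\xi$, with independent centered Gaussian noise of variance $\sigma^2\le1$. Let $\mathcal G$ be a finite class with $|f-f^*|\le m$ for all $f\in\mathcal G$, where $m\ge1$. Put $R(f)=\mathbb E(f-f^*)^2(X)$. The least squares estimator over $\mathcal G$ satisfies

$$
\mathbb ER(\hat f)\le4\min_{f\in\mathcal G}R(f)+\frac{16m^2\log|\mathcal G|}M .
$$

**Proof.** Put $\delta=(f-f^*)(X)$ and $t=1/(4m^2)$. The excess loss of $f$ is $U(f)=\delta^2-2\xi\delta$, and

$$
\mathbb E[e^{-tU(f)}\mid X]=e^{-t\delta^2+2t^2\sigma^2\delta^2}\le e^{-t\delta^2/2}\le1-t\delta^2/4 .
$$

Hence $\mathbb E\exp\big(tMR(f)/4-t\sum_iU_i(f)\big)\le1$ for each $f$. Sum over $\mathcal G$ and apply Jensen's inequality at $\hat f$:

$$
\tfrac14tM\,\mathbb ER(\hat f)\le\log|\mathcal G|+t\,\mathbb E\sum_iU_i(\hat f)\le\log|\mathcal G|+tM\min_{f\in\mathcal G}R(f). \qquad ∎
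$$
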